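\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\title{The proximal operator of the \(\ell_1\) induced matrix norm,\\ by a change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that the bisection of Cohen~\cite{Cohen} computes the proximal operators of the induced matrix norms \(\|X\|_1\) and \(\|X\|_\infty\) to any prescribed accuracy. When the columns of \(|X|\) are sorted and written in Helmert's orthogonal basis, the induced \(\ell_1\) norm becomes the largest coordinate and soft thresholding becomes clipping. The thresholds are then given by a formula, and the bisection test is the sign of the derivative of an explicit function of one variable. The proof needs no Karush-Kuhn-Tucker (KKT) conditions, no duality and no inner root search.
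\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Fix \(X\in\R^{n\times m}\) and \(\lambda>0\), and write \(U_j\) for column \(j\) of a matrix \(U\). The task is to compute the minimizer \(U^*\) of
\begin{equation}\label{eq:F}
  F(U)=\|U\|_{1,1}+\frac{1}{2\lambda}\|U-X\|_F^2,
  \qquad \|U\|_{1,1}=\max_{j\leq m}\|U_j\|_1 .
\end{equation}
Cohen~\cite{Cohen} does so by bisection on the number \(t^*=\|U^*\|_{1,1}\). His main result is a test that decides on which side of \(t^*\) a trial value lies. We reprove this test, together with the accuracy and cost of the resulting algorithm, with no assumption on \(X\).

\subsection{Reminders}

The function \(F\) is strictly convex and coercive, so \(U^*=\prox_{\lambda\ell_{1,1}}(X)\) exists and is unique. The induced \(\ell_\infty\) norm of \(U\) is \(\|U^T\|_{1,1}\), so its proximal operator is obtained by transposition.

Write \([a]^+=\max(a,0)\). Soft thresholding at level \(\theta\geq0\) is the map \(S_\theta(a)=\sign(a)[|a|-\theta]^+\). These operations, as well as \(|\cdot|\), \(\min\) and inequalities, apply to arrays entry by entry. For a trial value \(t>0\), the \emph{dual variable} of column \(j\) is defined in~\cite{Cohen} as zero if \(\|X_j\|_1\leq t\), and otherwise as the root \(\nu>0\) of
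\begin{equation}\label{eq:implicit}
  \|S_{\lambda\nu}(X_j)\|_1=t .
\end{equation}
There is at most one root, because the left-hand side decreases strictly while it is positive. The test compares the sum of the dual variables with \(1\).

\subsection{A remark on earlier proofs}

By Moreau's identity, minimizing~\eqref{eq:F} is equivalent to projecting on a ball of the dual norm. Quattoni et al.~\cite{Quattoni} characterized that projection and computed it by scanning the breakpoints of a piecewise linear function. Chau et al.~\cite{Chau} applied a Newton search to the same function. B\'ejar et al.~\cite{Bejar} and Cohen~\cite{Cohen} treated~\eqref{eq:F} directly, through the KKT conditions. The shortest argument we know is Condat's~\cite[Section~3]{Condat}, which inverts the left-hand side of~\eqref{eq:implicit} and then checks the variational inequality of the projection. These treatments have two levels: an equation for \(t\), whose terms are themselves roots of~\eqref{eq:implicit}.

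The vector \(\ell_\infty\) norm needs only one level. One clips the entries at \(t\) and differentiates in \(t\), see~\cite[Section~3]{Linehan}, or~\cite{Parikh} for the analogous equation for the \(\max\) function. Cohen takes the \(\max\) function as his model, and points to the unknown support sizes of the columns as the obstacle to the same simplification. We show that a fixed change of basis removes this obstacle, so that the vector argument applies.

The basis is Helmert's, a classical tool in statistics~\cite{Lancaster}. The coordinates of the sorted matrix in it are the breakpoints of~\cite{Quattoni}, and formula~\eqref{eq:nu} below writes out the function scanned there. What appears to be new is the use of these breakpoints as \emph{orthogonal coordinates}, and the proof that results.

\section{Helmert coordinates}

Call \(v\in\R^n\) \emph{sorted} if \(v_1\geq\dots\geq v_n\geq0\). Permuting entries and changing signs within a column preserves both norms in~\eqref{eq:F} and commutes with \(S_\theta\). We therefore assume from now on that every column of \(X\) is sorted.

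With the convention \(v_{n+1}=0\), define an \(n\times n\) matrix \(H\) and weights \(w_1,\dots,w_n\) by
\[
  (Hv)_k=v_1+\dots+v_k-k\,v_{k+1},
  \qquad w_k=\frac{1}{k(k+1)}\quad(k<n),\qquad w_n=\frac1n .
\]
For \(k<n\), row \(k\) of \(H\) is \((1,\dots,1,-k,0,\dots,0)\). It sums to zero, and every later row is constant on its support. The rows are thus orthogonal, with squared lengths \(1/w_k\). Hence \(H\) is invertible and \(\langle u,v\rangle=\sum_k w_k(Hu)_k(Hv)_k\). Since \(He_1=(1,\dots,1)^T\), we get
\begin{equation}\label{eq:H1}
  \|v\|_2^2=\sum_k w_k(Hv)_k^2,\qquad v_1=\sum_k w_k(Hv)_k,\qquad \sum_k w_k=1. \tag{H1}
\end{equation}
Two more facts are read off the definition, with \((Hv)_0=0\):
\begin{gather}
  (Hv)_k-(Hv)_{k-1}=k\,(v_k-v_{k+1}), \tag{H2}\label{eq:H2}\\
  (Hv)_k\leq (Hv)_n=\|v\|_1\quad\text{if } v\geq0. \tag{H3}\label{eq:H3}
\end{gather}
By~\eqref{eq:H2}, \(v\) is sorted if and only if \(Hv\) is nonnegative and nondecreasing.

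\paragraph{Notations}
Let \(B=HX\), with entries \(b_{kj}\). For \(t\geq0\), define
\begin{equation}\label{eq:nu}
  \boxed{\;\nu_j(t)=\frac1\lambda\sum_{k=1}^n w_k\,[b_{kj}-t]^+\;}
  \qquad\text{and}\qquad U(t)_j=S_{\lambda\nu_j(t)}(X_j).
\end{equation}
Section~\ref{sec:connect} shows that these \(\nu_j(t)\) are Cohen's dual variables. Set also
\[
  t_{\max}=\|X\|_{1,1}=\max_{k,j}b_{kj},\qquad
  \lambda_{\max}=\sum_j\max_i|x_{ij}|=\sum_j x_{1j},\qquad
  \nu^*=\nu(t^*).
\]
The \emph{active set} is \(I(t)=\{j:\|X_j\|_1>t\}\). By~\eqref{eq:H3}, \(\nu_j(t)>0\) exactly when \(j\in I(t)\).

\section{Algorithm description}

\subsection{The bisection}

Algorithm~\ref{alg} is the bisection of~\cite{Cohen}, with formula~\eqref{eq:nu} in place of its auxiliary routine. We add an exit for the case where the test returns equality.

\begin{algorithm}[ht]
\caption{Bisection for \(\prox_{\lambda\ell_{1,1}}(X)\)}\label{alg}
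\begin{algorithmic}[1]
  \REQUIRE \(X\in\R^{n\times m}\), \(\lambda>0\), accuracy \(\delta>0\).
  \STATE Replace \(X\) by \(|X|\) with sorted columns, and compute \(B=HX\).
  \STATE If \(\lambda\geq\lambda_{\max}\), return \(\hat t=0\), \(\hat\nu=\nu(0)\), \(\hat U=0\).
  \STATE Set \(t_-=0\), \(t_+=t_{\max}\) and \(t=t_{\max}/2\).
  \WHILE{\(t_+-t_->\delta\) and \(\sum_j\nu_j(t)\neq1\)}
    \STATE If \(\sum_j\nu_j(t)>1\), set \(t_-=t\). Otherwise set \(t_+=t\).
    \STATE Set \(t=(t_-+t_+)/2\).
  \ENDWHILE
  \STATE Return \(\hat t=t\), \(\hat\nu=\nu(t)\) and \(\hat U=U(t)\), with the original order and signs restored.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}\label{sec:cost}

Sorting costs \(\mathcal O(nm\log n)\), where \(\log n\) is read as \(1\) if \(n=1\). The matrix \(B\) and all the tail sums \(\sum_{k\geq p}w_kb_{kj}\) and \(\sum_{k\geq p}w_k\) are running sums, which cost \(\mathcal O(nm)\). Each column of \(B\) is nondecreasing, so the nonzero terms of~\eqref{eq:nu} form a tail, which binary search locates. One evaluation of \(\nu(t)\) therefore costs \(\mathcal O(m\log n)\).

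The loop runs at most \(K=\lceil[\log_2(t_{\max}/\delta)]^+\rceil\) times, so the work after sorting is \(\mathcal O(nm+Km\log n)\). This is \(\mathcal O(nm)\) in the regime considered in~\cite{Cohen}, where \(\delta\) is fixed and \(t_{\max}=\mathcal O(n)\). We return to the sort in Section~\ref{sec:sort}.

\section{Proving the algorithm correct}

The proof has three steps.
\begin{itemize}
  \item Lemma~\ref{lem} says that thresholding \(X\) is clipping \(B\). It takes the place of Propositions~1 and~2 and Section~4.4 of~\cite{Cohen}.
  \item Theorem~\ref{thm} gives the bisection test and the role of \(\lambda_{\max}\), which are Propositions~3 and~5 there.
  \item Corollary~\ref{cor} bounds the errors. It covers Corollaries~1 and~2 and Proposition~4 there.
\end{itemize}

\subsection{Connecting thresholding and clipping}\label{sec:connect}

\begin{lemma}\label{lem}
For every \(t\geq0\), \(HU(t)=\min(B,t)\).
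\end{lemma}

\begin{proof}
Fix a column \(x=X_j\) and let \(b=Hx\). Split \(x=u+r\), where \(Hu=\min(b,t)\) and \(Hr=[b-t]^+\). Both images are nonnegative and nondecreasing, so \(u\) and \(r\) are sorted. By~\eqref{eq:H1}, \(r_1=\lambda\nu_j(t)\).

Let \(p\) be the first index with \(b_p>t\), or \(p=n+1\) if there is none. Then \(Hr\) vanishes before \(p\) and \(Hu\) is constant from \(p\) on. By~\eqref{eq:H2}, \(r_i=r_1\) for \(i\leq p\) and \(u_i=0\) for \(i>p\). Thus \(x_i-r_1=u_i\geq0\) for \(i\leq p\), while \(x_i-r_1=r_i-r_1\leq0=u_i\) for \(i>p\). This says that \(u=[x-r_1]^+=U(t)_j\).
\end{proof}

The last row of this identity reads
\begin{equation}\label{eq:norms}
  \|U(t)_j\|_1=\min(\|X_j\|_1,t).
\end{equation}
So \(\nu_j(t)\) solves~\eqref{eq:implicit} for \(j\in I(t)\), and it is zero for the other columns. It is therefore the dual variable of~\cite{Cohen}.

\subsection{Locating the optimal slack variable}

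\begin{theorem}\label{thm}
The minimizer of~\eqref{eq:F} is \(U^*=U(t^*)\). If \(\lambda\geq\lambda_{\max}\), then \(U^*=0\). If \(\lambda<\lambda_{\max}\), then \(0<t^*<t_{\max}\), every nonzero column of \(X\) stays nonzero in \(U^*\), and
\begin{equation}\label{eq:test}
  \sign\Big(\sum_j\nu_j(t)-1\Big)=\sign(t^*-t)\qquad\text{for all } t\geq0 .
\end{equation}
\end{theorem}

\begin{proof}
Consider on \([0,\infty)\) the continuously differentiable function
\[
  h(t)=t+\frac1{2\lambda}\sum_{k,j}w_k\big([b_{kj}-t]^+\big)^2,
  \qquad h'(t)=1-\sum_j\nu_j(t).
\]
Take any \(V\in\R^{n\times m}\) and let \(t=\|V\|_{1,1}\). By~\eqref{eq:H3}, the entries \(c_{kj}\) of \(H|V|\) are at most \(t\). Using \(X\geq0\) and then~\eqref{eq:H1},
\[
  \|X-V\|_F^2\;\geq\;\big\|X-|V|\big\|_F^2\;=\;\sum_{k,j}w_k(b_{kj}-c_{kj})^2\;\geq\;\sum_{k,j}w_k\big([b_{kj}-t]^+\big)^2 .
\]
Hence \(F(V)\geq h(\|V\|_{1,1})\). For \(0\leq t\leq t_{\max}\), the matrix \(V=U(t)\) has norm \(t\) by~\eqref{eq:norms} and gives equality by Lemma~\ref{lem}. So if \(\tau\in[0,t_{\max}]\) minimizes \(h\) on \([0,\infty)\), then \(U^*=U(\tau)\) and \(t^*=\tau\).

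By~\eqref{eq:nu} and~\eqref{eq:H1}, \(h'\) starts at \(h'(0)=1-\lambda_{\max}/\lambda\), increases strictly on \([0,t_{\max}]\), and equals \(1\) from \(t_{\max}\) on. If \(\lambda\geq\lambda_{\max}\), then \(\tau=0\) minimizes \(h\), and \(U^*=0\). Otherwise \(h'\) has a zero \(\tau\in(0,t_{\max})\), and \(\sign h'(t)=\sign(t-\tau)\). This \(\tau\) minimizes \(h\), so it is \(t^*\), and~\eqref{eq:test} follows. The claim about columns is~\eqref{eq:norms} at \(t=t^*>0\).
\end{proof}

\subsection{Precision of the output}

\begin{corollary}\label{cor}
The output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:errors}
  |\hat t-t^*|<\delta,\qquad \max_j|\hat\nu_j-\nu_j^*|<\frac\delta\lambda,\qquad \|\hat U-U^*\|_{1,1}<\delta .
\end{equation}
If \(I(\cdot)\) is constant on \([\hat t-\delta,\hat t+\delta]\), then \(I(\hat t)=I(t^*)\). Whenever \(I(\hat t)=I(t^*)\), every \(j\) outside this set has \(\hat\nu_j=\nu_j^*=0\) and \(\hat U_j=U_j^*=X_j\).
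\end{corollary}

\begin{proof}
By Theorem~\ref{thm}, the output is exact if \(\lambda\geq\lambda_{\max}\) or if the test returns equality. Otherwise \(t_-<t^*<t_+\) holds throughout, so every point of the last interval \([t_-,t_+]\) is at distance less than \(\delta\) from \(t^*\).

Let \(0\leq s\leq t\). The weights in~\eqref{eq:nu} sum to \(1\), so \(0\leq\nu_j(s)-\nu_j(t)\leq(t-s)/\lambda\). In particular \(U(t)-U(s)\) is nonnegative, and by~\eqref{eq:norms} its column sums are at most \(t-s\). Taking \(\{s,t\}=\{\hat t,t^*\}\) gives~\eqref{eq:errors}. The last two claims hold because \(|\hat t-t^*|<\delta\) and because \(\nu_j(t)=0\) outside \(I(t)\).
\end{proof}

The bound on \(\hat U\) is stronger than the entrywise bound of~\cite{Cohen}: here \(\delta\) controls the sum of the errors over a whole column.

\subsection{Recovering the multipliers}

In~\cite{Cohen}, where \(\lambda<\lambda_{\max}\) is assumed, \(\nu^*\) denotes the KKT multiplier. This is the vector \(\nu\geq0\) such that
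\[
  \sum_j\nu_j=1,\qquad U_j^*=S_{\lambda\nu_j}(X_j),\qquad \nu_j\big(\|U_j^*\|_1-t^*\big)=0\quad\text{for all } j .
\]
The two notations agree. Our \(\nu(t^*)\) satisfies these conditions by Theorem~\ref{thm} and~\eqref{eq:norms}. No other vector does: the second condition determines \(\nu_j\) if \(U^*_j\neq0\), and the third forces \(\nu_j=0\) if \(U^*_j=0\).

\section{Discussion}

\subsection{What the change of basis saves}

The proof in~\cite{Cohen} passes through the KKT system, curves of partial solutions indexed by active sets, a comparison of active sets in three cases, and separate arguments for the inner routine and for \(\lambda_{\max}\). Condat's characterization of the projection is already brief. To reach the statements above from it, one still needs the dual norm and Moreau's identity, a solver for~\eqref{eq:implicit} with its own proof~\cite[Lemma~2]{Condat}, and a Lipschitz bound on the roots.

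Here optimality follows from Parseval's identity and the fact that \(\min(b,t)\) is the point of \((-\infty,t]\) nearest to \(b\). The continuity, monotonicity, Lipschitz constant and fast evaluation of the dual variables are all visible in~\eqref{eq:nu}.

\subsection{An example}

The example of~\cite{Cohen} has \(\lambda=2.1\) and sorted columns \((3,2,1)\) and \((0.3,0.2,0.1)\). The columns of \(B\) are \((1,3,6)\) and \((0.1,0.3,0.6)\), and \(w=(\frac12,\frac16,\frac13)\). On \([0.6,1]\), the equation \(h'(t)=0\) reads
\[
  \tfrac12(1-t)+\tfrac16(3-t)+\tfrac13(6-t)=2.1 .
\]
So \(t^*=0.9\) and \(\nu^*=(1,0)\). The first column becomes \((0.9,0,0)\) and the second is unchanged.

\subsection{The cost of sorting}\label{sec:sort}

The \(\mathcal O(nm\log n)\) sort is listed in~\cite{Cohen} but left out of the total announced there. When \(t_{\max}/\delta\) is polynomial in \(n\), which includes the regime of that paper, rounding removes this term, provided integer parts and array accesses have unit cost.

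Round the entries of \(|X|\) down to multiples of \(\varepsilon=\delta/(6n^2)\). Each \(b_{kj}\) moves by at most \(n\varepsilon\). So does \(t^*\), which by Theorem~\ref{thm} is the least \(t\geq0\) with \(\sum_{k,j}w_k[b_{kj}-t]^+\leq\lambda\). By~\eqref{eq:nu}, each \(\lambda\nu_j^*\) then moves by at most \(2n\varepsilon\), and each entry of \(U^*\) by at most \(3n\varepsilon=\delta/(2n)\). Algorithm~\ref{alg}, run on the rounded matrix with accuracy \(\delta/2\), thus meets~\eqref{eq:errors} for the original matrix. The sort keys are now integers bounded by a polynomial in \(n\), so radix sort takes \(\mathcal O(n)\) per column, and the total cost is \(\mathcal O(nm)\).

An exact \(\mathcal O(nm)\) method for all inputs is due to Condat~\cite{Condat}. It is a different algorithm, and we do not reprove that result.

\begin{thebibliography}{9}

\bibitem{Bejar}
B.~B\'ejar, I.~Dokmani\'c and R.~Vidal.
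The fastest \(\ell_{1,\infty}\) prox in the west.
arXiv:1910.03749, 2019.

\bibitem{Chau}
G.~Chau, B.~Wohlberg and P.~Rodriguez.
Efficient projection onto the \(\ell_{\infty,1}\) mixed-norm ball using a Newton root search method.
\emph{SIAM Journal on Imaging Sciences}, 12(1):604--623, 2019.

\bibitem{Cohen}
J.~E. Cohen.
Computing the proximal operator of the \(\ell_1\) induced matrix norm.
arXiv:2005.06804, 2020.

\bibitem{Condat}
L.~Condat.
Linear-time projection onto the \(\ell_{1,\infty}\) norm ball.
arXiv:2612.41356, 2026.

\bibitem{Lancaster}
H.~O. Lancaster.
The Helmert matrices.
\emph{American Mathematical Monthly}, 72(1):4--12, 1965.

\bibitem{Linehan}
K.~Linehan and R.~Balan.
Approximation of the proximal operator of the \(\ell_\infty\) norm using a neural network.
arXiv:2408.11211, 2024.

\bibitem{Parikh}
N.~Parikh and S.~Boyd.
Proximal algorithms.
\emph{Foundations and Trends in Optimization}, 1(3):127--239, 2014.

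\bibitem{Quattoni}
A.~Quattoni, X.~Carreras, M.~Collins and T.~Darrell.
An efficient projection for \(\ell_{1,\infty}\) regularization.
In \emph{International Conference on Machine Learning}, 2009.

\end{thebibliography}

\end{document}
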